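# Sparse Offline Markov Games with Corruption Robustness: Value Iteration in Polynomial Time and the Price of an Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning of sparse linear zero-sum Markov games from $N$ trajectories, where the dimension $d$ may be far larger than $N$ and an adversary rewrites an $\epsilon$ fraction of the data. Even for a single agent, no polynomial-time algorithm with a guarantee under partial coverage was known in this regime, and value iteration was thought unsuitable. We show that value iteration succeeds when its bonus is learned so as to dominate each plausible estimation error on average, rather than at every state. An exhaustive-search version has Nash gap of order $\sqrt{\kappa\epsilon}+\sqrt\kappa(s/N)^{1/4}$ under sparse unilateral coverage, up to horizon, norm and logarithmic factors. A semidefinite version runs in polynomial time under standard unilateral coverage. Its sample complexity is polylogarithmic in $d$ and in the learner's number of actions, and polynomial in the opponent's number of actions $B$. Under the planted clique hypothesis, a polynomial dependence on $B$ is unavoidable: efficient learners need $B^{1-o(1)}$ trajectories on games where $\mathrm{polylog}(B)$ suffice statistically.

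## 1 INTRODUCTION

Offline reinforcement learning (RL) with many candidate features is only feasible if few of them matter. Tran et al. (2025) studied this setting for MDPs with corrupted data that cover a single good policy. They argued that the pointwise bonuses of least-squares value iteration (LSVI) become too large when the support is unknown, and they used an actor–critic method instead. They left two problems open. The first is to find a polynomial-time algorithm, since their critic has an $\ell_0$ constraint. The second is to treat Markov games, where the established algorithms are based on value iteration.

An opponent adds a specific difficulty. Its best response is computed in the true game, so it can steer play toward whatever the learner has misestimated. We ask:

*When $d\gg N$, can an equilibrium be learned in polynomial time from corrupted data that cover only that equilibrium and its unilateral deviations?*

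We give a positive answer and identify a cost of efficiency.

1. **Value iteration works.** Bonuses valid at every state require $N=\Omega(d)$ (Proposition 2). A bonus valid on average avoids this obstruction. It gives a guarantee for games under sparse coverage with the optimal dependence $\sqrt{\kappa\epsilon}$ on corruption (Theorem 3).

2. **A polynomial-time algorithm.** Our main result implements the method by convex programming under unilateral coverage (Theorem 4). It needs no eigenvalue condition, policy class or optimisation oracle. It includes sparse MDPs as the case $B=1$.

3. **An exponential computational–statistical gap.** Assuming planted clique is hard, the polynomial dependence on $B$ in Theorem 4 cannot be removed, even for clean data and horizon two (Theorem 6).

Proofs appear in the appendices.

### 1.1 Related works

| | Model | Gap | Coverage | Polynomial time |
|---|---|---|---|---|
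| Tran et al. (2025) | MDP | $H^3\sqrt\kappa\,(\sqrt{s\epsilon}+s^{3/4}N^{-1/4})$ | sparse single-policy | no |
| Theorem 3 | game | $H^2\sqrt\kappa\,(\sqrt\epsilon+\min\{(s/N)^{1/4},N^{-1/6}\})$ | sparse unilateral | no |
| Theorem 4 | game | $H^2B^{5/4}\sqrt\kappa\,(\epsilon^{1/4}+N^{-1/12})$ | unilateral | yes |

*Table 1. Guarantees for $d>N$. Logarithms are omitted and $\ell_1$ norms are treated as constants. When $B=1$, unilateral coverage is single-policy coverage.*

**Offline Markov games.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). Bonuses attached to mixed actions appear in Cui and Du (2022b). Nika et al. (2024) allow corruption in linear games, with bounds polynomial in $d$. Zhang et al. (2023) handle general function classes by an information-theoretic method that requires a policy class. Chen et al. (2026) obtain fast rates for KL-regularised games.

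**Sparse linear MDPs.** Hao et al. (2021) treat the offline problem under an eigenvalue condition. Golowich, Moitra and Rohatgi (2024) give a polynomial-time online algorithm. We borrow their *emulator*, a small transition model found by convex programming. We also follow them in testing it on action-averaged features and in analysing a truncated process. Their algorithm collects new data to cover reachable states. Here the data are fixed and corrupted, and many reachable states may be uncovered.

**Techniques.** We use Maurey's sampling argument (Pisier, 1981) and the semidefinite relaxation of sparsity of d'Aspremont et al. (2007). The inequality behind our bonus is the optimality condition for log-optimal portfolios (Cover and Thomas, 2006). Amortila et al. (2024) use related objectives for exploration. Our lower bound follows the approach to computational gaps of Berthet and Rigollet (2013).

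## 2 PRELIMINARIES

**Notation.** We write $\|z\|_\Sigma^2=z^\top\Sigma z$, $u_+=\max\{u,0\}$ and $\operatorname{clip}(u)=\min\{u_+,1\}$. For a scalar or vector measure $\mu$, let $\mu(f)=\sum_x\mu(x)f(x)$. The letter $C$ denotes absolute constants that may change between occurrences.

**Markov games.** A game has horizon $H$, initial state $x_1$ and a finite state space $\mathcal X$, whose size never enters our bounds. At stage $h$ the max player chooses $a\in[A]$ and the min player simultaneously chooses $b\in[B]$. The reward $R_h\in[0,1]$ has mean $r_h(x,a,b)$, and the next state has law $P_h(\cdot\mid x,a,b)$.

For Markov policies $\pi$ and $\psi$ of the two players, $V_h^{\pi,\psi}$ is the value function. Put $V_h^{\pi,\dagger}=\min_\psi V_h^{\pi,\psi}$ and
$$\mathrm{SubOpt}(\pi_\star,\hat\pi)=V_1^{\pi_\star,\dagger}(x_1)-V_1^{\hat\pi,\dagger}(x_1).$$
The *Nash gap* of a pair is $\max_\pi V_1^{\pi,\hat\psi}(x_1)-V_1^{\hat\pi,\dagger}(x_1)$. It equals the sum of the two players' suboptimalities relative to any equilibrium.

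**Assumption 1 (Sparse linear game).** For a known map $\phi$ with values in $[-1,1]^d$,
$$r_h=\langle\phi,\theta_h\rangle,\qquad P_h(x'\mid\cdot)=\langle\phi,\mu_h(x')\rangle,\qquad \|\theta_h\|_1\le L,\qquad\sum_{x'}\|\mu_h(x')\|_1\le L.$$
All $\theta_h$ and $\mu_h(x')$ are supported on an unknown set $S$ with $|S|\le s$. The case $s=d$ is allowed.

Necessarily $L\ge1$. We keep $L$ as a parameter because $L=1$ forces the transitions to be independent of states and actions. Define $\rho_1=\delta_{x_1}$ and $\rho_{h+1}(x)=\|\mu_h(x)\|_1$. The unknown measure $\rho_h$ has mass at most $L$ and dominates the law of $x_h$ under all policies. For a mixed action $\alpha\in\Delta([A])$, write $\phi(x,\alpha,b)=\sum_a\alpha(a)\phi(x,a,b)$.

**Offline data set.** A behaviour policy generates $N$ independent trajectories, including terminal states. An adversary inspects all of them and replaces at most $\epsilon N$ by arbitrary sequences of states, actions and rewards in $[0,1]$. We may assume that each still starts at $x_1$.

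Let $\nu_h$ be the law of $x_h$ under the behaviour policy. Let $\Sigma_h=\mathbb E[\phi_h\phi_h^\top]$ under that policy, where $\phi_h=\phi(x_h,a_h,b_h)$. A superscript $j\in[N]$ indexes the corrupted data, and $\hat\Sigma_h=\frac1N\sum_j\phi_h^j\phi_h^{j\top}$.

**Definition (Unilateral coverage).** For $\kappa\ge1$, a Markov policy $\pi_\star$ is *$\kappa$-covered* if
$$\mathbb E^{\pi_\star,\psi}\langle\phi_h,z\rangle^2\le\kappa\|z\|_{\Sigma_h}^2\qquad\text{for all }\psi,\ h,\ z.$$
It is *sparsely $\kappa$-covered* if this holds whenever $\|z\|_0\le2s$. The definitions for the min player are symmetric.

The first condition is the population form of the assumption of Zhong et al. (2022) and Nika et al. (2024). For $B=1$, the second is the assumption of Tran et al. (2025).

The learner knows upper bounds $\epsilon,L,\kappa,s$. We fix a failure probability $\delta\le1/2$ and set $\iota=\log(2dNHABL/\delta)$. As is customary, we treat explicit convex programs as solved exactly. Inverse-polynomial numerical errors affect only constants.

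## 3 SPARSE ROBUST REGRESSION AND MODEL FITTING

Fix an accuracy $\lambda\in(0,1]$. We measure errors in the norm
$$\|z\|_{(h)}=\max\{\|z\|_1,\ \|z\|_{\Sigma_h}/\sqrt\lambda\}.$$

**Rounding.** Let $k=\lceil2\iota/\lambda\rceil$. Let $\mathcal Z$ be the set of averages of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$, so that $\log|\mathcal Z|\le3\iota^2/\lambda$.

For $\|z\|_1\le1$, consider the random vector equal to $\operatorname{sign}(z_i)e_i$ with probability $|z_i|$, and to zero with the remaining probability. The *rounding* $\tilde z\in\mathcal Z$ is the average of $k$ independent copies. It has mean $z$ and is supported within the support of $z$. A variance computation and the sub-Gaussian maximal inequality give
$$\mathbb E\|\tilde z-z\|_\Sigma^2\le\lambda,\qquad\mathbb E\max_{b\in[B]}|\langle u_b,\tilde z-z\rangle|\le\sqrt\lambda\tag{1}$$
for $\Sigma\in\{\Sigma_h,\hat\Sigma_h\}$ and any $u_1,\dots,u_B\in[-1,1]^d$.

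**Models.** Fix a stage $h$. Let $\hat w_R$ minimise $\sum_j(\langle\phi_h^j,w\rangle-R_h^j)^2$ over $\|w\|_1\le L$. Define $\hat w_f$ in the same way with responses $f(x_{h+1}^j)$.

A *model* is a tuple of vectors $(\hat\theta,m_1,\dots,m_N)$ in $\mathbb R^d$ with $\|\hat\theta\|_1\le L$ and $\sum_j\|m_j\|_1\le2L$. Write $m(f)=\sum_jm_jf(x_{h+1}^j)$. The model *fits* a set of functions $\mathcal T$ if
$$\|\hat\theta-\hat w_R\|_{\hat\Sigma_h}\le9L\sqrt\lambda,\qquad\|m(f)-\hat w_f\|_{\hat\Sigma_h}\le9L\sqrt\lambda\quad(f\in\mathcal T).$$
These constraints are convex.

**Proposition 1.** There is an absolute constant $c>0$ with the following property. Let $\mathcal F$ be a fixed finite set of functions $\mathcal X\to[-1,1]$, and suppose
$$\epsilon+\iota/\sqrt N+(\log|\mathcal F|)/N\le c\lambda.\tag{2}$$
With probability at least $1-\delta/2$, the following hold for every $h$.

- **(a)** Every entry of $\hat\Sigma_h-\Sigma_h$ has absolute value at most $\lambda$. Every nonnegative $f\in\mathcal F$ satisfies $\nu_h(f)\le\frac2N\sum_jf(x_h^j)+\lambda$.
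- **(b)** Some model supported on $S$ fits $\operatorname{conv}\mathcal F$.
- **(c)** Any model that fits $\mathcal T\subseteq\operatorname{conv}\mathcal F$ satisfies $\|\hat\theta-\theta_h\|_{(h)}\le13L$ and $\|m(f)-\mu_h(f)\|_{(h)}\le13L$ for all $f\in\mathcal T$.

The statement is uniform over $\mathcal F$. This matters because an adaptive adversary can create dependence even between separate folds of the data.

## 4 WHY PESSIMISM SHOULD HOLD ON AVERAGE

The difficulty observed by Tran et al. (2025) affects every pointwise lower confidence bound.

**Proposition 2.** For each $d\ge2$ there is a family of MDPs with a common feature map, $H=s=L=2$ and $\kappa=1$, with the following property. Suppose an estimate $\underline Q$ from $N$ clean trajectories satisfies $\underline Q\le r_2$ everywhere, with probability at least $3/4$ in each MDP. Then in one of them
$$\mathbb E\,\nu_2\big((r_2-\underline Q)_+\big)\ge\frac34-\frac N{d-1}.$$

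Only one error vector actually occurs at each stage, however. It is enough that each plausible error exceeds the bonus by little on average.

To see how this can be arranged, fix a distribution over states. Let $\mathcal Q$ be the convex hull of the plausible squared errors $u^2$, and choose $q\in\mathcal Q$ to maximise $\mathbb E\log(\lambda+q)$. First-order optimality gives $\mathbb E[u^2/(\lambda+q)]\le1$ for every plausible $u$. The bonus $\Gamma=(\lambda+q)/\eta$ therefore satisfies
$$\mathbb E(|u|-\Gamma)_+\le\mathbb E\frac{u^2}{4\Gamma}\le\frac\eta4.$$
Since $q$ is an average of squared errors, a covered policy pays only $O(\kappa\lambda/\eta)$ for this bonus. Neither quantity involves $d$.

In a Markov game the relevant distribution is not fixed. It depends on the learned policy, and hence on the bonus. It also depends on the opponent and on the unknown transitions. We resolve the first dependence by no-regret learning. For the others, we use the model weights $\|m_j\|_1$ in place of the unknown measure $\rho_h$.

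## 5 VALUE ITERATION WITH A LEARNED BONUS

The algorithm has an exhaustive version (E) and a convex version (C). Each has a finite indexed family $\mathcal G$ of *atoms*, which are functions of $(x,\alpha)$ with values in $[-1,1]$. A distribution $p$ on $\mathcal G$ defines the mixture $q_p=\mathbb E_{g\sim p}\,g$. Each version also specifies a squared error $g_z$ and a convex set $\mathcal P_h$ of permitted distributions.

**Version E.** Let $g_z(x,\alpha)=\max_b\langle\phi(x,\alpha,b),z\rangle^2$. The atoms are the $g_z$ with $z\in\mathcal Z$ and $\|z\|_0\le2s$. Set
$$\mathcal P_h=\{p:\ \mathbb E_{z\sim p}\|z\|^2_{\hat\Sigma_h}\le3\lambda\},$$
$$\lambda=C_0\big(\epsilon+\iota^2\min\{\sqrt{s/N},N^{-1/3}\}\big),\qquad K=\lceil C_1\iota^3/\lambda\rceil.$$

**Version C.** Let $\Phi(x,\alpha)=\frac1B\sum_{a,b}\alpha(a)\phi(x,a,b)\phi(x,a,b)^\top$ and $g_z=z^\top\Phi z$. The atoms are $0$ and the signed entries $\pm\Phi_{il}$. Thus $q_p=\langle\Theta(p),\Phi\rangle$, where $\Theta(p)_{il}=p_{il+}-p_{il-}$. The matrix $\Theta(p)$ ranges over the entrywise $\ell_1$ unit ball. Set
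$$\mathcal P_h=\{p:\ \Theta(p)=\Theta(p)^\top\succeq0,\ \langle\Theta(p),\hat\Sigma_h\rangle\le3\lambda\},$$
$$\lambda=C_0(\epsilon+\iota^2N^{-1/3}),\qquad K=\lceil C_1\iota/\lambda^2\rceil.$$

Here $C_1$, and then $C_0$, are sufficiently large absolute constants. We assume $\lambda\le1$, since otherwise the theorems are trivial. In both versions $0\le q_p\le1$ for $p\in\mathcal P_h$.

**Greedy step.** A parameter $\xi$ consists of a vector $w\in3L\mathcal Z$ and $K$ atoms with average $\hat q$. For a fixed $\eta>0$, define
$$\Gamma_\xi(x,\alpha)=\frac{\lambda+\hat q(x,\alpha)_+}{\eta},\qquad\pi_\xi(x)\in\arg\max_\alpha\Big\{\min_b\langle\phi(x,\alpha,b),w\rangle-\Gamma_\xi(x,\alpha)\Big\}.$$
Ties are broken by a fixed deterministic rule. Let $V_\xi(x)$ be the maximum value, clipped to $[0,1]$. Finally put
$$\sigma_\xi(x)=\frac1{1+\Gamma_\xi(x,\pi_\xi(x))},\qquad F_\xi(x)=\frac{\sigma_\xi(x)}B\sum_b\phi(x,\pi_\xi(x),b).$$

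**Fitting step.** The class $\mathcal F$ contains $0$, every $V_\xi$, and the following functions for every $\xi$.

- In version E, it contains $f_{\xi,z}(x)=\operatorname{clip}\big(46L\sqrt{g_z(x,\pi_\xi(x))}-\Gamma_\xi(x,\pi_\xi(x))\big)$ for each atom $g_z$.
- In version C, it contains the $d$ coordinates of $F_\xi$, and $\sigma_\xi(x)g_z(x,\pi_\xi(x))$ for each $z\in\mathcal Z$.

This class does not depend on the data. In version C, $\mathrm{Fit}_h(\mathcal T)$ returns any stage-$h$ model that fits $\mathcal T$, and $\mathcal F$ is used only in the analysis. In version E, $\mathrm{Fit}_h$ ignores its argument. It always returns the same model, which fits all of $\mathcal F$ and is supported on at most $s$ coordinates. If no model exists, it returns zero.

**Algorithm 1.** Set $\underline V_{H+1}=0$ and $T=\lceil C_1\lambda^{-2}\log|\mathcal G|\rceil$. For $h=H,\dots,1$:

1. Compute $(\hat\theta,m)=\mathrm{Fit}_h(\{\underline V_{h+1}\})$ and $\bar w=\hat\theta/H+m(\underline V_{h+1})$. Choose $w_h\in3L\mathcal Z$, supported within the support of $\bar w$, with $\|w_h-\bar w\|^2_{\hat\Sigma_h}\le9L^2\lambda$.
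2. For $t=1,\dots,T$:
   - Let $p_t\in\mathcal P_h$ maximise $\mathrm{Entropy}(p)+\lambda\sqrt{(\log|\mathcal G|)/T}\,\sum_{t'<t}G_{t'}(p)$.
   - Form $\xi_t$ from $w_h$ and $K$ independent atoms drawn from $p_t$.
   - Obtain $m^t$ by applying $\mathrm{Fit}_{h-1}$ to the coordinates of $F_{\xi_t}$. If $h=1$, take $m^t=0$.
   - With $\alpha_j=\pi_{\xi_t}(x_h^j)$, define the linear function
$$G_t(p)=\sum_j\Big(\frac1N+\frac{\|m_j^t\|_1}L\Big)\frac{q_p(x_h^j,\alpha_j)}{\eta\,\Gamma_{\xi_t}(x_h^j,\alpha_j)}.$$
3. Set $\hat\pi_h=\frac1T\sum_t\pi_{\xi_t}$ and $\underline V_h=\frac1T\sum_tV_{\xi_t}$.

The vector $w_h$ exists by (1), and the method of conditional expectations finds it in polynomial time.

### 5.1 Guarantee under Sparse Unilateral Coverage

**Theorem 3.** Suppose Assumption 1 holds and $\pi_\star$ is sparsely $\kappa$-covered. Run version E with $\eta=\sqrt{\kappa\lambda/L^3}$. With probability at least $1-\delta$,
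$$\mathrm{SubOpt}(\pi_\star,\hat\pi)\le CH^2L^{3/2}\sqrt\kappa\,\Big(\sqrt\epsilon+\iota\min\{(s/N)^{1/4},N^{-1/6}\}\Big).$$

The numbers of actions enter only through $\iota$. The term $\sqrt{\kappa\epsilon}$ is unavoidable (Appendix B).

### 5.2 Guarantee in Polynomial Time

**Theorem 4.** Suppose Assumption 1 holds and $\pi_\star$ is $\kappa$-covered. Run version C with $\eta=\sqrt\kappa\,\lambda^{3/4}B^{-5/4}L^{-7/4}$. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\pi_\star,\hat\pi)\le CH^2B^{5/4}L^{7/4}\sqrt\kappa\,\big(\epsilon^{1/4}+\sqrt\iota\,N^{-1/12}\big).$$
The algorithm runs in time $\mathrm{poly}(N,d,H,A,B,\iota)$, as does the evaluation of $\hat\pi$ at any state.

*Proof idea.* A covered policy pays little bonus, so the main task is to show that $\underline V_1(x_1)$ does not overestimate the value of $\hat\pi$ by much. Version E fits its model to every function that describes a possible failure of the bonus. Version C can fit only polynomially many functions. Propagating its errors directly would multiply them at each stage.

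Instead, we read the bonus as a probability $1-\sigma$ of ending the game. The probability of moving to a given state is a nonnegative linear function of the features. The $d$ coordinates of $F_\xi$ therefore control, for every state at once, how much surviving mass reaches it. After a small mass is discarded, the surviving distribution is at most $\Lambda\sqrt{\nu_h\rho_h}$, with the same $\Lambda$ at every stage. Errors then add over the horizon.

**Corollary 5 (Equilibrium learning).** Suppose both policies of some Nash equilibrium are sparsely $\kappa$-covered. Running version E for each player gives, with probability at least $1-2\delta$, a Nash gap satisfying the bound of Theorem 3. If both are $\kappa$-covered, version C gives the bound of Theorem 4 in polynomial time, with $\max\{A,B\}$ in place of $B$.

Indeed, the min player maximises $1-R_h$, whose mean is $\langle\phi,\mu_h(\mathbf 1)-\theta_h\rangle$. Its game satisfies Assumption 1 with $2L$ in place of $L$.

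## 6 THE COMPUTATIONAL PRICE OF AN OPPONENT

We use the planted clique hypothesis in the following form.

**Hypothesis (Planted clique).** Fix $\gamma\in(0,1/2)$. Starting from $G(2n,1/2)$, select each vertex independently with probability $n^{-1/2-\gamma}$ and join all selected vertices. Every randomised polynomial-time test distinguishes the result from $G(2n,1/2)$ with advantage $o(1)$.

**Theorem 6.** Consider the games satisfying Assumption 1 with $H=A=2$, $L=3$ and $d\le B^2$ that have a Nash equilibrium whose two policies are $C\log B$-covered. Fix $\beta\in(0,1)$. Under the planted clique hypothesis, no polynomial-time learner given $\lfloor B^{1-\beta}\rfloor$ clean trajectories attains Nash gap at most $1/10$ with probability at least $2/3$ on all such games, for all large $B$. The same holds for the max player's suboptimality alone.

By Corollary 5 with $s=d$, version E learns all these games from $\mathrm{polylog}(B)$ trajectories. The gap is therefore exponential. It arises from the opponent's actions, since Theorem 4 is polylogarithmic in $A$.

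## 7 CONCLUSION

Sparse zero-sum Markov games can be learned offline in polynomial time, under unilateral coverage and adversarial corruption, from a number of trajectories polylogarithmic in $d$. Value iteration suffices once its bonus is only required to be valid on average.

Three limitations remain. We do not claim that the exponents in Theorem 4 are optimal. That theorem assumes coverage in all directions, whereas Theorem 3 needs only sparse directions. Finally, the hard games of Theorem 6 have $s>N$, so an efficient learner using $\mathrm{poly}(s,\log(dB))$ samples is not excluded.

## A Proof of Section 3

We prove Proposition 1. We drop the index $h$ where possible and write $\nu=\nu_{h+1}$ and $\rho=\rho_{h+1}$.

**Step 1: Concentration.** Part (a) follows from Hoeffding's inequality, the multiplicative Chernoff bound and (2), since corruption changes each average by at most $2\epsilon$. In particular,
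$$\big|\|z\|_{\hat\Sigma}^2-\|z\|_\Sigma^2\big|\le\lambda\|z\|_1^2.\tag{3}$$

Let $(u,Y)$ be a function of a clean trajectory with $\|u\|_\infty\le1$, $|Y|\le2$ and $\mathbb E[uu^\top]\preceq\Sigma$. Let $\mathrm{Dev}(z)$ be the clean sample mean of $\langle u,z\rangle Y$ minus its expectation. We will use $2|\mathcal F|+1$ fixed pairs $(u,Y)$ per stage.

By (2), $\log(H|\mathcal Z||\mathcal F|/\delta)\le CcN\lambda$. Bernstein's inequality and a union bound therefore give
$$|\mathrm{Dev}(z)|\le C\sqrt c\,(\sqrt\lambda\|z\|_\Sigma+\lambda)\qquad(z\in\mathcal Z)$$
for all these pairs. If $\|z\|_{(h)}\le1$, then $\mathrm{Dev}(z)=\mathbb E\,\mathrm{Dev}(\tilde z)$, and $\mathbb E\|\tilde z\|_\Sigma^2\le2\lambda$ by (1). For small $c$, homogeneity yields
$$|\mathrm{Dev}(z)|\le\tfrac\lambda2\|z\|_{(h)}\qquad(z\in\mathbb R^d).\tag{4}$$

**Step 2: Least squares.** Let $(y,w)$ be either $(R_h,\theta)$ or $(f(x_{h+1}),\mu(f))$. Apply (4) with $u=\phi_h$ and $Y=y-\langle\phi_h,w\rangle$. Here $\mathbb E[uY]=0$, and the bound extends to $f\in\operatorname{conv}\mathcal F$ by linearity.

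Corrupted records also have $|Y|\le2$. Hence the corrupted sample mean of $\langle\phi_h,z\rangle Y$ is at most $(\lambda/2+4\epsilon)\|z\|_{(h)}\le\lambda\|z\|_{(h)}$.

Let $\Delta=\hat w-w$, so $\|\Delta\|_1\le2L$. Since $w$ is feasible, first-order optimality gives $\|\Delta\|_{\hat\Sigma}^2\le\lambda\|\Delta\|_{(h)}$. By (3), $\|\Delta\|_\Sigma^2/\lambda\le\|\Delta\|_{(h)}+4L^2$. It follows that
$$\|\hat w-w\|_{(h)}\le3L.\tag{5}$$

**Step 3: Existence of a model.** Let $J=\{x:\nu(x)>0,\ \rho(x)\le L\nu(x)/\lambda\}$. Then $\nu(J^c)\le\lambda$. Take $\hat\theta=\theta$. If record $j$ is uncorrupted and $x=x_{h+1}^j\in J$, set
$$m_j=\frac{\mu(x)}{N\nu(x)}.$$
Otherwise set $m_j=0$. Under $\nu$, the variable $\mathbf 1_J\rho/\nu$ lies in $[0,L/\lambda]$ and has mean at most $L$. Thus $\sum_j\|m_j\|_1\le2L$, except with probability $e^{-N\lambda/3}$.

Let $u(x)=\mathbb E[\phi_h\mid x_{h+1}=x]$. Linearity of the transitions gives
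$$\Sigma\mu(x)=\mathbb E[\phi_hP_h(x\mid x_h,a_h,b_h)]=\nu(x)u(x).$$
Consequently
$$\Sigma\mu(f)=\nu(uf),\qquad\Sigma m(f)=\frac1N\sum_{j\text{ uncorrupted}}(u\mathbf 1_Jf)(x_{h+1}^j).$$
Jensen's inequality gives $\mathbb E[uu^\top]\preceq\Sigma$, so (4) applies to the pair $(u,\mathbf 1_Jf)$ evaluated at $x_{h+1}$. For $\Delta=m(f)-\mu(f)$ we obtain
$$\|\Delta\|_\Sigma^2=\langle\Delta,\Sigma\Delta\rangle\le\tfrac\lambda2\|\Delta\|_{(h)}+(\epsilon+\lambda)\|\Delta\|_1\le2\lambda\|\Delta\|_{(h)}.$$
As $\|\Delta\|_1\le3L$, this implies $\|\Delta\|_{(h)}\le3L$. The bound extends to $\operatorname{conv}\mathcal F$.

By (5), $\|m(f)-\hat w_f\|_{(h)}\le6L$. By (3), the squared $\hat\Sigma$-norm of this difference is at most $72L^2\lambda$. The constraint on $\hat\theta$ follows in the same way. This proves (b).

**Step 4: Accuracy of any fitting model.** The vector $m(f)-\hat w_f$ has $\ell_1$ norm at most $3L$. By (3), its squared $\Sigma$-norm is at most $90L^2\lambda$. Its $(h)$-norm is therefore at most $10L$. Adding (5) proves (c), and $\hat\theta$ is treated identically. For small $c$, the failure probabilities sum to at most $\delta/2$. ∎

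## B Proof of Section 4

**Proof of Proposition 2.** Let $n=d-1$. There is one action, and the states are $x_1$ and $1,\dots,n$. Put $\phi(x_1)=(1,0)$ and $\phi(i)=(1,e_i)$. All transitions are uniform on $[n]$. Rewards are deterministic, with $\theta_1=0$.

In MDP $0$ let $\theta_2=(1,0)$. In MDP $i$ let $\theta_2=(1,-e_i)$. Their data agree unless state $i$ occurs at stage 2, which has probability at most $N/n$.

In MDP $i$ we have $\underline Q(i)\le0$ with probability at least $3/4$. In MDP $0$ this event has probability at least $3/4-N/n$, while $r_2(i)=1$. Average over $i$. ∎

**Necessity of $\sqrt{\kappa\epsilon}$.** A similar two-point argument justifies the remark after Theorem 3. Let $\kappa\ge3$, $H=B=1$, $p=\epsilon/4$ and $v^2=\min\{1,(\kappa-2)p\}$. Three actions have features $(1,0)$, $(1,v)$ and $(1/2,1)$. Rewards are deterministic, with $\theta=(1/2,\pm1/8)$. The behaviour policy plays the third action with probability $p$ and the first otherwise.

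Since $(1,v)=(1-v/2)(1,0)+v(1/2,1)$, Cauchy–Schwarz shows that the first two actions are covered with constant $1/(1-p)+v^2/p\le\kappa$. The sign determines which of them is optimal. With probability at least $3/4$, the adversary can replace every record of the third action by a record of the first. On the resulting data, any policy loses at least $v/16$ for one of the signs.

## C Proof of Section 5

Throughout this appendix we divide rewards by $H$, so all values lie in $[0,1]$.

### C.1 Properties of the bonus

We first verify (2). We have $\log|\mathcal F|\le C\iota^2/\lambda+K\log|\mathcal G|$. In version E, $\log|\mathcal G|\le C\min\{s\iota,\iota^2/\lambda\}$, because each coordinate of a point of $\mathcal Z$ takes at most $2k+1$ values. In version C, $\log|\mathcal G|\le C\iota$. In both cases (2) holds for large $C_0$. Also $\lambda\ge N^{-1/2}$ and $\log T\le C\iota$.

We condition on data for which Proposition 1 holds. Define the Bellman error
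$$z_h=w_h-\theta_h/H-\mu_h(\underline V_{h+1}).$$
Since $\|w_h-\bar w\|_1\le6L$, (3) gives $\|w_h-\bar w\|_{(h)}\le7L$. With Proposition 1(c),
$$\|z_h\|_{(h)}\le33L.\tag{6}$$
In version E, $z_h$ is supported on $S\cup\hat S_h$, where $\hat S_h$ is the support of the stage-$h$ model.

At a given stage, $\mathbb E_t$ denotes the average over $t\in[T]$, and $\hat q_t$ is the average of the atoms of $\xi_t$. We abbreviate $\sigma_t=\sigma_{\xi_t}$ and
$$\phi_t(x,b)=\phi(x,\pi_{\xi_t}(x),b),\qquad\Gamma_t(x)=\Gamma_{\xi_t}(x,\pi_{\xi_t}(x)),\qquad g_{t,z}(x)=g_z(x,\pi_{\xi_t}(x)).$$

Call $x$ *regular* at stage $h$ if, for all $t$ and $\alpha$,
$$q_{p_t}(x,\alpha)\le C\big(\lambda+\hat q_t(x,\alpha)_+\big),\qquad\hat q_t(x,\pi_{\star,h}(x))\le2q_{p_t}(x,\pi_{\star,h}(x))+\lambda.\tag{7}$$

**Lemma 7.** With probability at least $1-\delta/2$, at every stage $h$ all states $x_h^j$ are regular, and the irregular states have $\rho_h$-mass at most $\lambda$.

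*Proof.* It suffices to show that, for fixed $x,h,t$ and given the past, (7) fails with probability at most $\delta/(8HNLT)$. A union bound then handles the data states. Markov's inequality bounds the irregular mass by $1/N\le\lambda$.

In version C, Hoeffding's inequality gives $|\hat q_t-q_{p_t}|\le\lambda$ at all $A$ pure actions. Both functions are linear in $\alpha$, so (7) follows.

In version E, the second inequality is a multiplicative Chernoff bound. For the first, put $Y_z(\alpha)=\sqrt{g_z(x,\alpha)}\in[0,1]$. Write $p=p_t$, and let $\hat p$ be the empirical law of the $K$ draws.

For dyadic $\gamma\in[\sqrt\lambda/2,1]$, let $\mathcal N_\gamma$ be the set of empirical distributions of $\lceil C\iota/\gamma^2\rceil$ actions. Then $\log|\mathcal N_\gamma|\le C\iota^2/\gamma^2$. With the required probability, Chernoff's bound gives
$$p\big(Y(\alpha')\ge\tfrac34\gamma\big)\le2\hat p\big(Y(\alpha')\ge\tfrac34\gamma\big)+\frac{C\iota^2}{\gamma^2K}$$
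for all $\gamma$ and all $\alpha'\in\mathcal N_\gamma$.

Given any $\alpha$, form $\alpha'\in\mathcal N_\gamma$ by sampling from $\alpha$. For each $z$, Hoeffding's inequality and a union bound over $b$ give $|Y_z(\alpha')-Y_z(\alpha)|\le\gamma/4$, except with probability $\lambda$. Averaging over $\alpha'$ yields
$$p(Y(\alpha)\ge\gamma)\le2\hat p(Y(\alpha)\ge\gamma/2)+3\lambda+\frac{C\iota^2}{\gamma^2K}.$$
Multiply by $\gamma^2$ and sum over the $O(\iota)$ values of $\gamma$. Using
$$Y^2\le\lambda+4\sum_\gamma\gamma^2\mathbf 1\{Y\ge\gamma\},\qquad\sum_\gamma\gamma^2\mathbf 1\{Y\ge\gamma/2\}\le6Y^2,$$
we obtain $q_p\le C(\hat q_t+\lambda+\iota^3/K)$. The choice of $K$ completes the proof. ∎

We also condition on the event of Lemma 7.

**Lemma 8 (The bonus dominates errors on average).** Let $\|z\|_{(h)}\le1$. In version E, assume also $\|z\|_0\le2s$. Then
$$\mathbb E_t\sum_j\Big(\frac1N+\frac{\|m_j^t\|_1}L\Big)\frac{\mathbb E_{\tilde z}\,g_{t,\tilde z}(x_h^j)}{\Gamma_t(x_h^j)}\le C\eta.$$

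*Proof.* By (1) and (3), $\mathbb E\|\tilde z\|_{\hat\Sigma_h}^2\le3\lambda$. Hence $\mathbb E g_{\tilde z}=q_p$ for some $p\in\mathcal P_h$. In version E take the law of $\tilde z$. In version C take $\Theta(p)=\mathbb E[\tilde z\tilde z^\top]$. The left side of the claim equals $\eta\,\mathbb E_tG_t(p)$.

The weights in $G_t$ sum to at most $3$, and $\eta\Gamma_t\ge\lambda$. The coefficients of $G_t$ are thus bounded by $3/\lambda$ in absolute value. The update for $p_t$ is follow-the-regularised-leader with entropy on a convex subset of the simplex. Its regret is at most $C\lambda^{-1}\sqrt{T\log|\mathcal G|}$ (Shalev-Shwartz, 2012, Section 2). Therefore $\mathbb E_tG_t(p)\le\mathbb E_tG_t(p_t)+C$. Finally, $G_t(p_t)\le C$ by the first inequality in (7). ∎

**Lemma 9 (Covered policies pay little).** Under the coverage assumption of the corresponding theorem,
$$V_1^{\pi_\star,\dagger}(x_1)-\underline V_1(x_1)\le CH\big(L\sqrt{\kappa\lambda}+\kappa\lambda/\eta\big).$$

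*Proof.* We first show that, for every $\psi$ and $p\in\mathcal P_h$,
$$\mathbb E^{\pi_\star,\psi}q_p(x_h,\pi_{\star,h}(x_h))\le4\kappa\lambda.$$
The left side does not depend on $\psi_h$, so we may change $\psi_h$ freely.

In version E, for each atom $g_z$ let $\psi_h(x)$ be the action $b$ attaining $g_z(x,\pi_{\star,h}(x))$. Jensen's inequality and sparse coverage bound the expectation of this atom by $\kappa\|z\|_{\Sigma_h}^2$. In version C, let $\psi_h$ be uniform. Since $\Theta(p)\succeq0$, coverage gives the bound $\kappa\langle\Theta(p),\Sigma_h\rangle$. In both versions, the definition of $\mathcal P_h$ and Proposition 1(a) give $4\kappa\lambda$.

The law of $x_h$ is dominated by $\rho_h$, and $\hat q_t\le1$. Lemma 7 therefore gives
$$\mathbb E^{\pi_\star,\psi}\,\mathbb E_t\Gamma_{\xi_t}(x_h,\pi_{\star,h}(x_h))\le11\kappa\lambda/\eta\qquad\text{for every }\psi.$$

Now put $U_h=(V_h^{\pi_\star,\dagger}-\underline V_h)_+$. The mixed action $\alpha=\pi_{\star,h}(x)$ is a candidate in each greedy step, and $V_h^{\pi_\star,\dagger}\le1$. Hence
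$$U_h(x)\le\max_b\Big\{|\langle\phi(x,\alpha,b),z_h\rangle|+\langle\phi(x,\alpha,b),\mu_h(U_{h+1})\rangle\Big\}+\mathbb E_t\Gamma_{\xi_t}(x,\alpha).$$
Let $\psi$ choose the maximising action, and unroll this inequality along $(\pi_\star,\psi)$. By coverage and (6), each term involving $z_h$ has expectation at most $33L\sqrt{\kappa\lambda}$. ∎

It remains to bound overestimation. Fix a Markov best response $\psi$ to $\hat\pi$, and put $D_h=\underline V_h-V_h^{\hat\pi,\psi}$. For every $t$ and $b$,
$$V_{\xi_t}(x)\le\operatorname{clip}\big(\langle\phi_t(x,b),w_h\rangle-\Gamma_t(x)\big).$$
For $Q\in[0,1]$ we have $\operatorname{clip}(y)-Q\le\operatorname{clip}(y-Q)$. Apply this with $Q$ equal to the true action value of $(\hat\pi,\psi)$ at $(x,\pi_{\xi_t}(x),b)$, and average. This gives
$$D_h(x)\le\mathbb E_t\,\mathbb E_{b\sim\psi_h(x)}\operatorname{clip}\Big(\langle\phi_t(x,b),z_h+\mu_h(D_{h+1})\rangle-\Gamma_t(x)\Big).\tag{8}$$

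### C.2 Proof of Theorem 3

Let $m^{(h)}$ be the fixed stage-$h$ model, with $m^{(0)}=0$. By backward induction we construct numbers $c_h\ge0$ and nonnegative functions $f_h\in\operatorname{conv}\mathcal F$ such that
$$D_h\le c_h+f_h,\qquad\sum_j\Big(\frac1N+\frac{\|m_j^{(h-1)}\|_1}L\Big)f_h(x_h^j)\le CL^2\eta.\tag{9}$$
Start with $c_{H+1}=0$ and $f_{H+1}=0$. Given (9) at stage $h+1$, set
$$z=\frac{z_h+\mu_h(f_{h+1})-m^{(h)}(f_{h+1})}{46L}.$$
By (6) and Proposition 1(c), $\|z\|_{(h)}\le1$. The support of $z$ lies in $S\cup\hat S_h$, so $\|z\|_0\le2s$. Moreover, (9) gives $\|m^{(h)}(f_{h+1})\|_1\le CL^3\eta$. Since $P_h$ is a probability kernel,
$$\langle\phi_t(x,b),z_h+\mu_h(D_{h+1})\rangle\le c_{h+1}+CL^3\eta+46L\sqrt{g_{t,z}(x)}.$$
The function $\operatorname{clip}$ is nondecreasing and $1$-Lipschitz. So (8) and (1) give $D_h\le c_h+f_h$, where
$$c_h=c_{h+1}+CL^3\eta+46L\sqrt\lambda,\qquad f_h=\mathbb E_t\mathbb E_{\tilde z}f_{\xi_t,\tilde z}.$$
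The inequality $(u-\Gamma)_+\le u^2/(4\Gamma)$ gives $f_{\xi_t,\tilde z}\le(23L)^2g_{t,\tilde z}/\Gamma_t$. Lemma 8 now proves the second part of (9), with a constant independent of $h$.

All records start at $x_1$, so $f_1(x_1)\le CL^2\eta$. Hence $D_1(x_1)\le CH(L^3\eta+L\sqrt\lambda)$. Add Lemma 9, substitute $\eta$, and multiply by $H$ to restore the reward scale. The result is $CH^2L^{3/2}\sqrt{\kappa\lambda}$. ∎

### C.3 Proof of Theorem 4

**Running time.** The quantities $k,K,T$ are polynomial in $N$ and $\iota$. Each greedy step is a linear program. Each call to $\mathrm{Fit}$ needs at most $d+1$ constrained regressions and one convex program in $O(Nd)$ variables. Each update of $p_t$ maximises a concave function of $O(d^2)$ variables under semidefinite constraints.

**Two consequences of Lemma 8.** If $\eta<\lambda$, the claimed bound exceeds $H$. So assume $\eta\ge\lambda$. We have $\sigma_t\le1/\Gamma_t$ and, by convexity, $g_z\le\mathbb Eg_{\tilde z}$. Lemma 8 and homogeneity give, for all $z\in\mathbb R^d$,
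$$\mathbb E_t\sum_j\|m_j^t\|_1(\sigma_tg_{t,z})(x_h^j)\le CL\eta\|z\|_{(h)}^2,\tag{10}$$
$$\mathbb E_t\,\nu_h(\sigma_tg_{t,z})\le C\eta\|z\|_{(h)}^2.\tag{11}$$
For (11) we also applied Proposition 1(a) to $\sigma_tg_{t,\tilde z}\in\mathcal F$ and used $\lambda\le\eta$.

**The surviving process.** Let $\Lambda=C_2BL\sqrt{\eta/\lambda}$, where the absolute constant $C_2\ge1$ is fixed in Step 2. We define sub-probability measures $\omega_h\le\bar\omega_h$ on states, starting from $\omega_1=\bar\omega_1=\delta_{x_1}$. For a function $u$ of the feature vector, put
$$\mathcal I_h[u(\phi)]=\sum_x\omega_h(x)\,\mathbb E_t\big[\sigma_t(x)\,\mathbb E_{b\sim\psi_h(x)}u(\phi_t(x,b))\big].$$
Then set
$$\bar\omega_{h+1}(x')=\mathcal I_h[\langle\phi,\mu_h(x')\rangle],\qquad\omega_{h+1}=\min\{\bar\omega_{h+1},\ \Lambda\sqrt{\nu_{h+1}\rho_{h+1}}\}.$$
Each $\mathcal I_h$ is integration against a measure of mass at most one. The bound $\omega_h\le\Lambda\sqrt{\nu_h\rho_h}$ holds for every $h$, including $h=1$.

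**Step 1: Errors are small along this process.** For every $b$ we have $\langle\phi_t(x,b),z\rangle^2\le Bg_{t,z}(x)$. Cauchy–Schwarz, the bound $\sigma_t\le1$ and (11) give
$$\mathcal I_h[|\langle\phi,z\rangle|]\le\Lambda\sum_x\sqrt{\nu_h(x)\rho_h(x)}\sqrt{B\,\mathbb E_t(\sigma_tg_{t,z})(x)}\le\zeta\|z\|_{(h)},\tag{12}$$
where $\zeta=C\Lambda\sqrt{LB\eta}\ge\sqrt\eta$.

**Step 2: Truncation removes little mass.** Fix $x'$ with $\rho_{h+1}(x')>0$, and put $v=\mu_h(x')/\rho_{h+1}(x')$. Then $\|v\|_1=1$, and $0\le\langle\phi,v\rangle\le1$ at every state and pair of actions. Consequently $\|v\|_{\Sigma_h}^2\le\mathbb E\langle\phi_h,v\rangle=\nu_{h+1}(x')/\rho_{h+1}(x')$, and
$$\|v\|_{(h)}\le1+\sqrt{\frac{\nu_{h+1}(x')}{\lambda\rho_{h+1}(x')}}.\tag{13}$$

Let $f_t=\langle F_{\xi_t},v\rangle$, with $\xi_t$ taken from stage $h$. This function is nonnegative, and $f_t^2\le\sigma_tg_{t,v}$ by Jensen's inequality. Bounding the average over $b$ by the sum over $b$ gives
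$$\frac{\bar\omega_{h+1}(x')}{\rho_{h+1}(x')}=\mathcal I_h[\langle\phi,v\rangle]\le B\,\mathbb E_t\,\bar\omega_h(f_t).\tag{14}$$

Suppose $h\ge2$. The model $m^t$ fits every coordinate of $F_{\xi_t}$, and $\|v\|_1=1$. Proposition 1(c) therefore gives $\|m^t(f_t)-\mu_{h-1}(f_t)\|_{(h-1)}\le13L$. By (12) at stage $h-1$,
$$\bar\omega_h(f_t)=\mathcal I_{h-1}[\langle\phi,\mu_{h-1}(f_t)\rangle]\le\sum_j\|m_j^t\|_1f_t(x_h^j)+13L\zeta.$$
Average over $t$ and apply Cauchy–Schwarz, using (10) and $\sum_j\|m_j^t\|_1\le2L$. This yields
$$\mathbb E_t\,\bar\omega_h(f_t)\le C_2L\sqrt\eta\,\|v\|_{(h)}+13L\zeta.\tag{15}$$
For $h=1$, (15) follows from (11), because $\bar\omega_1=\nu_1$. The constant $C_2$ depends only on the constants in (10) and (11), so its use in defining $\Lambda$ is not circular.

Combining (13)–(15), we obtain
$$\bar\omega_{h+1}\le\Lambda\sqrt{\nu_{h+1}\rho_{h+1}}+CBL\zeta\,\rho_{h+1}.$$
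This also holds where $\rho_{h+1}=0$. Summing over states gives
$$\|\bar\omega_{h+1}-\omega_{h+1}\|_1\le CBL^2\zeta.\tag{16}$$

**Step 3: The bonus pays for ending the game.** For all real $y$ and $\Gamma\ge0$,
$$\operatorname{clip}(y-\Gamma)\le\frac{y_+}{1+\Gamma}.$$
Indeed, if $y\ge1+\Gamma$ the right side is at least one, and otherwise $y-\Gamma\le y/(1+\Gamma)$.

Let $D_h^+=(D_h)_+$, which is at most one. Then (8) implies
$$D_h^+(x)\le\mathbb E_t\Big[\sigma_t(x)\,\mathbb E_{b\sim\psi_h(x)}\big(|\langle\phi_t(x,b),z_h\rangle|+\langle\phi_t(x,b),\mu_h(D_{h+1}^+)\rangle\big)\Big].$$
Integrate against $\omega_h$ and use (6), (12) and (16):
$$\omega_h(D_h^+)\le33L\zeta+\bar\omega_{h+1}(D_{h+1}^+)\le CBL^2\zeta+\omega_{h+1}(D_{h+1}^+).$$
Summing over $h$ gives
$$D_1(x_1)\le CHBL^2\zeta\le CHB^{5/2}L^{7/2}\,\eta/\sqrt\lambda.$$
Add Lemma 9 and restore the reward scale:
$$\mathrm{SubOpt}(\pi_\star,\hat\pi)\le CH^2\Big(\frac{B^{5/2}L^{7/2}\eta}{\sqrt\lambda}+\frac{\kappa\lambda}\eta+L\sqrt{\kappa\lambda}\Big).$$
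With the stated $\eta$, this is at most $CH^2B^{5/4}L^{7/4}\sqrt\kappa\,\lambda^{1/4}$. ∎

## D Proof of Section 6

Set $\gamma=\beta/7$, $p=n^{-1/2-\gamma}$, $B=1+\lceil3/p\rceil$ and $d=n+3$. For large $n$,
$$d\le B^2,\qquad N=\lfloor B^{1-\beta}\rfloor\le n^{1/2-2\gamma},\qquad NB\le n.$$

**The games.** The states are $x_1$ and the pairs $(i,Y)$, where $i\in\{1,2\}$ and $Y\in\{\pm1\}^{B\times n}$ has rows $Y_b$. The features, in $\mathbb R\times\mathbb R^2\times\mathbb R^n$, are
$$\phi(x_1,a,b)=(1,e_a,0),\qquad\phi((i,Y),a,b)=(1,0,Y_b).$$

A game is specified by a nonempty set $W\subseteq[n]$ and a bad action $a_0\in\{1,2\}$. At stage 1, action $a$ leads from $x_1$ to $(a,Y)$ with $Y$ uniform, subject to one modification. If $a=a_0$, each of the rows $2,\dots,B$ is independently *planted* with probability $p$, meaning that its entries in $W$ are set to $+1$.

Call the resulting law $\mathcal D_a$. We take $\mu_1=(\mathcal D_1,(0,\mathcal D_2-\mathcal D_1),0)$ and $\mu_2=(\delta_{x_1},0,0)$.

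Let $u=\mathbf 1_W/(4|W|)$, and let $\tau=\mathbb E\max_b\langle Y_b,u\rangle$ for uniform $Y$. Then $0\le\tau\le1/4$ and $\tau^2\le(\log B)/(8|W|)$. Rewards are Bernoulli with parameters
$$\theta_1=(1/2,-\tau e_{a_0},0),\qquad\theta_2=(1/2,0,-u).$$
Assumption 1 holds with $L=3$. The behaviour policy chooses $a$ uniformly and always plays $b=1$.

**A covered equilibrium.** Let $\pi_\star$ avoid $a_0$ at $x_1$. At $(i,Y)$, let $\psi_\star$ maximise $\langle Y_b,u\rangle$ if $i\ne a_0$, and play $b=1$ if $i=a_0$. Then $\psi_\star$ is a best response to $\pi_\star$. Both initial actions earn $1-\tau$ against $\psi_\star$, so the pair is an equilibrium.

At stage 1, every policy pair is covered with constant $2$. At stage 2, write $z=(z_0,z',z'')$. Row 1 is always uniform, so $\|z\|_{\Sigma_2}^2=z_0^2+\|z''\|_2^2$. Under any unilateral deviation from the equilibrium, the selected row is either row 1 or a row of a uniform matrix. For a uniform matrix, sub-Gaussianity gives
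$$\mathbb E\max_b(z_0+\langle Y_b,z''\rangle)^2\le C\log B\,(z_0^2+\|z''\|_2^2).$$
Both equilibrium policies are thus $C\log B$-covered.

**A good policy reveals $a_0$.** After action $a_0$, some row is planted with probability at least $1-e^{-3}$, and then $\max_b\langle Y_b,u\rangle=1/4$. Conditional on no row being planted, this maximum has nonnegative mean. Therefore
$$\mathrm{SubOpt}(\pi_\star,\hat\pi)\ge\frac{1-e^{-3}}4\,\hat\pi_1(a_0\mid x_1).$$
Suboptimality at most $1/10$ forces $\hat\pi_1(a_0\mid x_1)<1/2$. So does a Nash gap of at most $1/10$.

**The reduction.** Given a graph on $2n$ vertices, identify the first $n$ vertices with $[n]$. Each remaining vertex supplies a row in $\{\pm1\}^n$ that records its adjacency to them.

Draw $a_0$ uniformly. Generate $N$ trajectories with the behaviour policy's actions and with fair coins as all rewards. After $a\ne a_0$, use a uniform matrix. After $a=a_0$, use a uniform first row and $B-1$ previously unused rows of the graph. There are enough rows because $NB\le n$. The feature map depends on neither $W$ nor $a_0$, so we can supply it to the learner. Run the learner, and answer "planted" if $\hat\pi_1(a_0\mid x_1)<1/2$.

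If the graph is $G(2n,1/2)$, the data are independent of $a_0$. The test then answers "planted" with probability at most $1/2$.

Otherwise, let $W$ be the part of the clique in $[n]$. With probability $1-o(1)$ we have $|W|\ge n^{1/2-\gamma}/2$. Given $W$ and $a_0$, the simulated states and actions have exactly the law they have in the corresponding game. Only the rewards differ. Since $\mathrm{KL}(\mathrm{Ber}(\frac12+y)\,\|\,\mathrm{Ber}(\frac12))\le4y^2$, the divergence between the true and simulated data is at most
$$N\Big(4\tau^2+\frac1{4|W|}\Big)=O(n^{-\gamma}\log n)=o(1).$$
By Pinsker's inequality, a learner as in the theorem makes the test answer "planted" with probability at least $2/3-o(1)$. The test runs in polynomial time and has advantage $1/6-o(1)$, contradicting the hypothesis. ∎
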